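# AuditDelay: Tuning-Free Minimax Optimal Stochastic Convex Optimization with Delayed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic convex optimization on a parameter server that receives stale gradients. We give an accelerated algorithm whose only input is the constraint set. For i.i.d. delays with any distribution, and for every smoothness constant and noise variance, it reaches a given accuracy within a universal constant times the minimax number of steps. Earlier accelerated methods must be told either the problem constants or a delay bound. Our upper bound needs no bounded gradients or delay moments, and it extends to nonsmooth objectives and noise of infinite variance. We also show that such adaptivity requires some regularity of the delays over time: on arbitrary delay sequences, an unknown noise level can cost a factor $T^{1/3}$.

## 1 Introduction

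The problem of interest is
$$\min_{x\in\mathcal X}\ f(x):=\mathbb E[F(x;\xi)],$$
with $f$ convex and $\mathcal X$ compact and convex, of diameter $R$. At step $t$, a server receives a stochastic gradient evaluated at the point it published $\tau_t$ steps earlier.

Sra, Yu, Li and Smola [1] proposed AdaDelay, a stochastic gradient method whose step size responds to the observed delay. They assume $L$-Lipschitz gradients with $L$ known, variance $\sigma^2$, and bounded gradients. For uniform delays of mean $\bar\tau$, their main theorem gives an average error with leading term $(\sqrt2cR^2\bar\tau+\sigma^2/c)/\sqrt T$, where $c$ is a tuning parameter. A similar bound holds for delays with two bounded moments.

**Motivation.** A server that waits longer between updates averages more gradients but makes fewer updates. The best waiting time depends on the delay distribution and on the ratio $\sigma/(LR)$. Delays can be observed, but this ratio cannot be reliably estimated, since noise may come from rare samples and vary over $\mathcal X$. A geometric grid of waiting times loses logarithmic factors. It also leaves the task of choosing among the results without function values.

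**Contributions.** We design *AuditDelay*, which finds the right trade-off at constant cost. Suppose the delays are i.i.d. and put $P(d)=\mathbb P(\tau_t\le d)$. For smooth objectives and finite variance, its error after $T$ steps is
$$O\left(\frac{LR^2\,(d+1/P(d))^2}{T^2}+\frac{\sigma R}{\sqrt{P(d)\,T}}\right),\tag{1.1}$$
simultaneously for all $d$ such that $T$ exceeds a constant multiple of $d+1/P(d)$. The algorithm is not given $L$, $\sigma$, $P$ or $T$. For every $P$, the resulting number of steps is optimal even among algorithms that know all these quantities.

The method compares the error of a short run with the noise that this particular run experienced. The comparison shows whether the run lacked updates or lacked samples. Two such tests per stage keep the search on schedule, so its cost is a geometric series.

**Related Work.** The analysis in [1] builds on [2]. Later work removed the delay from the leading stochastic term [3, 4, 5].

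The closest results are those of Aviv et al. [6] and of Attia, Gaash and Koren [7]. The method of [6] needs no tuning, but it is not accelerated: its bound contains $LR^2\bar\tau/T$. For unconstrained problems and arbitrary delays, [7] obtains the order
$$\inf_{0<\theta\le1}\left[\frac{LR^2(1+\tau_{(\theta)})^2}{(\theta T)^2}+\frac{\sigma R}{\sqrt{\theta T}}\right],\tag{1.2}$$
where $\tau_{(\theta)}$ is the $\lceil\theta T\rceil$-th smallest delay. Its batch sizes are computed from $\sigma$, $L$ and $R$. A variant in [7] can use a tuning-free base method, but needs a bound on one chosen quantile. Even for the uniform delays of [1], the bound (1.1) can be smaller than (1.2) by a factor of order $\bar\tau$.

The optimal methods for heterogeneous workers in [8, 9] also use the problem constants. Recent work treats tuned acceleration with a fixed delay and exact gradients [10], and adaptive batch sizes without delays [11].

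Several of our ingredients are borrowed.

- Forming batches from fresh gradients follows [7, 8].
- The base iteration is a variant of UniXGrad [12], analyzed by anytime online-to-batch conversion [13]. Such step sizes are known to adapt to Hölder smoothness [14] and heavy tails [15].
- Accuracy certificates and their validation by sampling come from [16, 17]. Testing noise against signal to choose a batch size appears in [18].
- Our delay condition is a service curve in the sense of stochastic network calculus [19].
- The lower bounds use the smoothed Nemirovski function with random directions [20] and gradients revealed only rarely [21, 8]. Rare samples also obstruct adaptivity in [22].

What is new is the audited search and the guarantee it yields.

## 2 Problem Setup and Algorithm

At step $t=1,2,\dots$ the server publishes $x(t)\in\mathcal X$. It then receives an integer $\tau_t\ge0$ and the vector $\hat g_t=\nabla F(x(t-\tau_t);\xi_t)$, where $x(s)=x(1)$ for $s<1$. Finally it reports a solution $\hat x_t$. The samples $\xi_t$ are i.i.d. The samples, the delay sequence and the server's random choices are mutually independent.

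We write $\nabla f(x)=\mathbb E\nabla F(x;\xi)$ and assume that this is a subgradient of $f$.

**Assumption 2.1 (Regularity).** For all $x,y\in\mathcal X$, $\ \|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|+M$.

**Assumption 2.2 (Noise).** For some $p\in(1,2]$ and all $x\in\mathcal X$, $\ \mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^p\le\sigma^p$.

**Assumption 2.3 (Compact domain).** The set $\mathcal X$ is compact and convex, with diameter $R>0$.

The setting of [1] has $M=0$ and $p=2$. Its radius is within a factor two of our $R$.

**Notation:** Norms are Euclidean, except that $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We put $f^*=\min_{\mathcal X}f$ and $\gamma=1-1/p$. The letters $c,C$ denote positive universal constants, and $C_p$ depends only on $p$.

### 2.1 Delay model

Call $t-\tau_t$ the *source* of $\hat g_t$. A gradient is *usable from step $s$* if its source is at least $s$ and no earlier gradient had the same source. Let $n(s,u)$ count such gradients received during steps $s,\dots,s+u-1$.

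**Assumption 2.4 (Delay).** The delays have *latency* $d\ge0$ and *throughput* $q\in(0,1]$, meaning that for all integers $s\ge1$ and $u\ge0$,
$$\mathbb E\big[e^{-n(s,u)}\mid\tau_1,\dots,\tau_{s-1}\big]\le e^{-q(u-d)}.$$
We write $w=d+1/q$.

**Remark:** A delay process usually has many valid pairs $(d,q)$, and the algorithm is given none of them. For i.i.d. delays, $(d,P(d)/3)$ is valid for every integer $d$ with $P(d)>0$ (Lemma A.6). The assumption also allows dependent or deterministic delays, such as any sequence with $n(s,u)\ge q(u-d)$.

### 2.2 Algorithm

**Runs.** To collect a *batch* at $y$, the server publishes $y$ repeatedly and averages the gradients usable from the first of these steps. A *run* starts from $v_0=x_0=x(1)$ and $A_0=\beta_0=0$. With weights $a_k>0$ and $A_k=A_{k-1}+a_k$, iteration $k$ is
$$\begin{aligned}
y_k&=(A_{k-1}x_{k-1}+a_kv_{k-1})/A_k, &&g'_k=\text{batch at }y_k,\\
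z_k&\in\arg\min_{z\in\mathcal X}\ a_k\langle g'_k,z\rangle+\tfrac{\beta_{k-1}}2\|z-v_{k-1}\|^2,\\
x_k&=(A_{k-1}x_{k-1}+a_kz_k)/A_k, &&g_k=\text{batch at }x_k,\\
\beta_k&=\big(\beta_{k-1}^2+a_k^2\|g_k-g'_k\|^2/R^2\big)^{1/2},\\
v_k&\in\arg\min_{v\in\mathcal X}\ a_k\langle g_k,v\rangle+\tfrac{\beta_k}2\|v-v_{k-1}\|^2.
\end{aligned}$$
Each run has a *slot* of $U$ steps and a minimum batch size $m$. Its output is $x_I$, where $I$ is the number of iterations completed in the slot. If $I=0$, the run is discarded. There are two kinds of run.

- **Wide$(K)$** aims at $\lceil2K\rceil$ iterations, with $A_k=k^2$. Each batch ends as soon as it has lasted at least $\lfloor U/(8\lceil2K\rceil)\rfloor$ steps and contains at least $m$ gradients.
- **Deep$(S)$** uses the whole slot. Both batches of iteration $k$ have size $b_k$, and $A_k=n_k^2$, where $n_k=b_1+\dots+b_k$. If the first $k$ iterations take $t_k$ steps, then
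$$b_{k+1}=\max\{m,\lceil\rho\,(\ell_k)_+^2/U\rceil\},\qquad \ell_k=t_k-n_k/\rho,\qquad\rho=8S/U.$$
Thus batches grow when sampling falls behind the pace $\rho$.

Put $\pi_k=a_k/A_I$, and let $j$ index the $2I$ batches. Write $b[j]$ for the size of batch $j$ and $\pi[j]$ for the value $\pi_k$ of its iteration. The *depth* and *size* of the run are
$$\kappa=\min_{k\le I}\frac{\sqrt{A_kA_I}}{a_k}\ge1,\qquad \nu=\Big(\sum_j\frac{\pi[j]^2}{b[j]}\Big)^{-1}\ge\frac m2.$$
An array $\eta=(\eta_k,\eta'_k)_{k\le I}$ has one vector $\eta[j]$ per batch. Define the certificate and the seminorm
$$\mathcal C(\eta)=\max_{x\in\mathcal X}\sum_k\pi_k\langle\eta_k,z_k-x\rangle,$$
$$\mathcal N(\eta)=8\Big(\Big|\sum_k\pi_k\langle\eta_k,z_k-x(1)\rangle\Big|^2+R^2\Big\|\sum_k\pi_k\eta_k\Big\|^2+R^2\sum_j\pi[j]^2\|\eta[j]\|^2\Big)^{1/2}.$$

**Audits.** An audit of a finished run takes one slot. At each step, the server independently draws a batch $j$ with probability $\pi[j]/2$ and publishes its query point. Suppose it receives $n$ gradients $G_1,\dots,G_n$ usable from the start of the slot, belonging to the draws $j_1,\dots,j_n$. With $g$ the array of batch averages from the run, it computes
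$$\tilde\eta[j]=\frac2{n\pi[j]}\sum_{i:\,j_i=j}(g[j]-G_i),\qquad\tilde V=\mathcal C(g-\tilde\eta).$$
An audit need not revisit every query point. If $n=0$, the run is discarded.

**Epochs.** AuditDelay performs epochs of length $12H$, for $H=1,2,4,\dots$. An epoch keeps up to two runs:

- a *curvature witness*, whose depth is denoted by $K$;
- a *noise witness*, which carries a *credit* $N$.

Both are initially absent. An absent witness has value $1$.

The epoch goes through stages $r=\log_2H,\dots,1,0$. Stage $r$ uses
$$U=2^{-r}H,\qquad m=2^r,\qquad\lambda_r=3-\frac1{r+1},$$
and proceeds as follows.

1. Perform Wide$(4K)$ and Deep$(4mN)$.
2. Audit both new runs and the current curvature witness. Label each one *curvature* if $\tilde V>\lambda_r\mathcal N(\tilde\eta)$, and *noise* otherwise.
3. Make the deepest run just labelled curvature the curvature witness. If there is none, this witness becomes absent.
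4. Give a credit to each run just labelled noise. A new run gets $\min\{\nu,n\}/m$. The former curvature witness gets $\min\{n,2n'\}/m$, where $n'$ is the count from its audit in stage $r+1$. If the largest credit exceeds $N$, its run becomes the noise witness.

After stage $0$, audit each witness for $H$ more steps and return the output of the one with the smaller $\tilde V$. If no witness remains, return the default point $x^+\in\arg\min_{x\in\mathcal X}\langle\hat g_1,x\rangle$.

Each stage has five slots, so everything fits in $12H$ steps. Unused steps are idle. The report $\hat x_t$ is the result of the last completed epoch, or $x^+$ if there is none.

## 3 Analysis

The difficulty is that labels can be wrong. Early audits are short, and the witnesses are selected on the basis of their own noise. The minimum batch size $2^r$ makes the errors summable over stages. The decreasing thresholds $\lambda_r$ ensure that even a reversed label proves that the run was accurate. Complete proofs are in the appendices.

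**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. For every pair $(d,q)$ satisfying Assumption 2.4 and every $T\ge10^5w$, AuditDelay satisfies*
$$\mathbb E[f(\hat x_T)-f^*]\le C_p\left(\frac{LR^2w^2}{T^2}+MR\sqrt{\frac wT}+\frac{\sigma R}{(qT)^{1-1/p}}\right).$$
*For every $T\ge1$, the left side is at most $C_p(LR^2+MR+\sigma R)$.*

*Proof Sketch.* Each run has a certificate $V$ that bounds its error. Lemma A.1 bounds $V$ by a term depending on depth plus a noise term. An audit estimates both $V$ and the noise term (Lemma A.2). It follows that a curvature witness is accurate if it is deep, and a noise witness is accurate if its credit is large (Lemma A.3).

Lemma A.4 shows that Wide and Deep meet their targets and, up to constants, use the remaining resource as well as the pair $(d,q)$ allows. Consequently, after stage $r$, either $K\ge c4^{-r}H/w$ or $N\ge c4^{-r}qH$ (Lemma A.5). At $r=0$, either alternative gives the theorem. ∎

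For i.i.d. delays and $p=2$, define
$$K_\varepsilon=1+\sqrt{\frac{LR^2}\varepsilon}+\frac{M^2R^2}{\varepsilon^2},\qquad
\mathcal T(\varepsilon)=\min_{d:\,P(d)>0}\left[\Big(d+\frac1{P(d)}\Big)K_\varepsilon+\frac{\sigma^2R^2}{P(d)\,\varepsilon^2}\right].$$
Theorem 3.1 and Lemma A.6 immediately give the following.

**Corollary 3.2.** *For i.i.d. delays with any distribution and $p=2$, AuditDelay has expected error at most $\varepsilon$ for all $T\ge C\,\mathcal T(\varepsilon)$.*

This is optimal for each distribution separately.

**Theorem 3.3.** *Fix $P,L,M,\sigma,R$ and $\varepsilon$ with $K_\varepsilon\ge C$, and let $T\le c\,\mathcal T(\varepsilon)$. On a ball of diameter $R$ in sufficiently high dimension, every randomized algorithm has expected error above $\varepsilon$ on some instance satisfying Assumptions 2.1–2.3 with $p=2$. This holds even if the algorithm knows all the parameters and each $F(\cdot;\xi)$ is convex.*

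We next return to the two delay models of [1].

**Corollary 3.4.** *Let $M=0$ and $p=2$.*

*(A) Let the delays be i.i.d. uniform on $\{0,\dots,2\bar\tau\}$, with $\bar\tau\ge1$. For every integer $d\in[\sqrt{\bar\tau},2\bar\tau]$ and every $T\ge Cd$,*
$$\mathbb E[f(\hat x_T)-f^*]\le C\left(\frac{LR^2d^2}{T^2}+\sigma R\sqrt{\frac{\bar\tau}{dT}}\right).$$

*(B) Suppose only that $\mathbb E[\tau_t\mid\tau_1,\dots,\tau_{t-1}]\le\bar\tau$. Use the simpler algorithm that performs* Deep$(U/1200)$ *with $m=1$ in slots $U=1,2,4,\dots$, accepts repeated sources, and reports the output of the last finished slot (or $x^+$ if it has none). For $T\ge C(1+\bar\tau)$,*
$$\mathbb E[f(\hat x_T)-f^*]\le C\left(\frac{LR^2(1+\bar\tau)^2}{T^2}+\frac{\sigma R}{\sqrt T}\right).$$

*In both cases, for all $T$,*
$$\sum_{t=1}^T\mathbb E[f(\hat x_t)-f^*]\le C\Big(\sigma R\sqrt T+(1+\bar\tau)(LR^2+\sigma R)\Big).$$

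Part (B) includes the scaled model of [1] with independent delays. Compared with the main theorem of [1], the $\sqrt T$ term has no delay factor, the $\log T$ term is gone, and no gradient bound appears. The sum here is over reported points, whereas [1] sums over published points.

For uniform delays, (1.2) is typically of order $LR^2\bar\tau^2/T^2+\sigma R/\sqrt T$, which is the case $d=2\bar\tau$ of (A). When the noise is small, choosing $d\approx\sqrt{\bar\tau}$ gives $LR^2\bar\tau/T^2$ instead.

**Corollary 3.5.** *If $\|\nabla f(x)-\nabla f(y)\|\le L_\alpha\|x-y\|^\alpha$ for some $\alpha\in[0,1]$, the first two terms in Theorem 3.1 may be replaced by $L_\alpha R^{1+\alpha}(w/T)^{(1+3\alpha)/2}$.*

Indeed, Assumption 2.1 then holds with $L=L_\alpha s^{\alpha-1}$ and $M=L_\alpha s^\alpha$ for every $s>0$. Take $s=R(w/T)^{3/2}$.

Finally, Assumption 2.4 cannot be replaced by a condition on delay quantiles alone.

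**Proposition 3.6.** *Let $T=k^6$ for an integer $k\ge4$, and let $L>0$. There are a delay sequence and a ball of diameter $R$ with the following property. Suppose an algorithm knows $L,R,T$ and the delays, but not $\sigma$. If its expected error is at most $C_T$ times (1.2) for all $\sigma\ge0$ and all instances with $M=0$ and $p=2$, then $C_T\ge cT^{1/3}$.*

## 4 Conclusions

For every i.i.d. delay distribution, the minimax complexity of stochastic convex optimization with finite variance can be attained without knowing the distribution, the smoothness or the noise. For arbitrary delay sequences, the corresponding adaptivity is impossible.

These results are theoretical. The constants are large, and audits require storing the trajectories of the witnesses. For $p<2$ we have proved only an upper bound. Reducing the memory cost and removing compactness are natural next questions.

## References

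[1] S. Sra, A. W. Yu, M. Li, A. J. Smola. AdaDelay: Delay adaptive distributed stochastic convex optimization. arXiv:1508.05003, 2015.

[2] A. Agarwal, J. Duchi. Distributed delayed stochastic optimization. NIPS, 2011.

[3] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.

[4] S. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 2020.

[5] K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.

[6] R. Z. Aviv, I. Hakimi, A. Schuster, K. Y. Levy. Learning under delayed feedback: Implicitly adapting to gradient delays. arXiv:2106.12261, 2021.

[7] A. Attia, O. Gaash, T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503, 2024.

[8] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

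[9] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.

[10] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

[11] Y. Ji, G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.

[12] A. Kavis, K. Y. Levy, F. Bach, V. Cevher. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. NeurIPS, 2019.

[13] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.

[14] A. Rodomanov, A. Kavis, Y. Wu, K. Antonakopoulos, V. Cevher. Universal gradient methods for stochastic convex optimization. arXiv:2402.03210, 2024.

[15] Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. Preprint, 2025.

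[16] A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Math. Oper. Res., 2010.

[17] G. Lan, A. Nemirovski, A. Shapiro. Validation analysis of mirror descent stochastic approximation method. Math. Program., 2012.

[18] R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. Math. Program., 2012.

[19] M. Fidler. An end-to-end probabilistic network calculus with moment generating functions. IWQoS, 2006.

[20] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. NeurIPS, 2018.

[21] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[22] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

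[23] A. Rodomanov, Y. Nesterov. Smoothness parameter of power of Euclidean norm. J. Optim. Theory Appl., 2020.

## Appendix A. Details of the convergence analysis

We use three basic facts.

- **Proximal inequality.** If $z$ minimizes $\langle g,\cdot\rangle+\frac\beta2\|\cdot-v\|^2$ over $\mathcal X$, with $\beta\ge0$, then for all $x\in\mathcal X$,
$$\langle g,z-x\rangle\le\tfrac\beta2\big(\|x-v\|^2-\|x-z\|^2-\|z-v\|^2\big).\tag{A.1}$$

- **Von Bahr–Esseen inequality.** Martingale differences $X_i$ in a Euclidean space satisfy
$$\mathbb E\Big\|\sum_iX_i\Big\|^p\le2\sum_i\mathbb E\|X_i\|^p.\tag{A.2}$$
This follows by iterating $\|a+b\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,b\rangle+2\|b\|^p$. That inequality holds because the gradient of $\|\cdot\|^p/p$ is $(p-1)$-Hölder with constant $2^{2-p}$ [23].

- **Waiting times.** Let $W$ be the number of steps needed to receive $b\ge1$ gradients usable from $s$. Conditionally on the history before $s$, Assumption 2.4 and Markov's inequality give, for $y\ge0$,
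$$\mathbb P(W>y)\le e^{b-1-q(\lfloor y\rfloor-d)}\le e^{b-q(y-d)}.$$
So $q(W-d)-b$ is dominated by a standard exponential variable, and
$$\mathbb E\exp\big(\tfrac q2(W-d-b/q)\big)\le2.\tag{A.3}$$
The history may include samples and the server's random choices, since these are independent of the delays. By conditioning on its value, $s$ may be any time determined by the preceding history.

### A.1 Bounding the error of a run

For a given run, let $\eta$ be the array of batch averages minus true gradients. Define
$$V=\mathcal C(g-\eta),\qquad\Delta(\kappa)=\frac{6LR^2}{\kappa^2}+\frac{5MR}{\sqrt\kappa}.$$
The first lemma adapts the arguments of [12, 13] to general weights.

**Lemma A.1.** *Every run satisfies $f(x_I)-f^*\le V\le\Delta(\kappa)+\mathcal N(\eta)$.*

*Proof.* Since $a_k(z_k-x_k)=A_{k-1}(x_k-x_{k-1})$, convexity gives
$$a_k\langle\nabla f(x_k),z_k-x\rangle\ge A_{k-1}(f(x_k)-f(x_{k-1}))+a_k(f(x_k)-f(x)).$$
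Summing over $k$ proves the first inequality.

For the second, put $\delta_k=a_k\|g_k-g'_k\|$ and $h_k=\|z_k-v_{k-1}\|$. Write
$$\langle g_k,z_k-x\rangle=\langle g_k-g'_k,z_k-v_k\rangle+\langle g'_k,z_k-v_k\rangle+\langle g_k,v_k-x\rangle.$$
Multiply by $a_k$ and apply (A.1) to the last two terms. In the bound for the middle term, replacing $\beta_{k-1}$ by $\beta_k$ costs at most $R^2(\beta_k-\beta_{k-1})$. Moreover,
$$\delta_k\|z_k-v_k\|-\tfrac{\beta_k}2\|z_k-v_k\|^2\le\frac{\delta_k^2}{2\beta_k}\le R^2(\beta_k-\beta_{k-1}),$$
with $0/0=0$. Therefore
$$a_k\langle g_k,z_k-x\rangle\le\tfrac{\beta_k}2\big(\|x-v_{k-1}\|^2-\|x-v_k\|^2-h_k^2\big)+2R^2(\beta_k-\beta_{k-1}).$$
Since $\beta_k$ is nondecreasing, summation yields
$$A_I\,\mathcal C(g)\le\tfrac52R^2\beta_I-\tfrac12\sum_k\beta_kh_k^2.\tag{A.4}$$

Now $\|x_k-y_k\|=a_kh_k/A_k$. Hence $\delta_k\le\Lambda h_k+\epsilon_k$, where
$$\Lambda=LA_I/\kappa^2,\qquad\epsilon_k=a_k(M+\|\eta_k\|+\|\eta'_k\|).$$
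Call $k$ large if $\delta_k>2\epsilon_k$. In that case $\delta_k\le2\Lambda h_k$. Let $S_k$ be the sum of $\delta_i^2$ over large $i\le k$. Then $R\beta_I\le\sqrt{S_I}+2(\sum_k\epsilon_k^2)^{1/2}$.

If $\Lambda=0$, then $S_I=0$. Otherwise, $R\beta_k\ge\sqrt{S_k}$ gives
$$\tfrac12\sum_k\beta_kh_k^2\ge\frac1{8\Lambda^2R}\sum_k\sqrt{S_k}\,(S_k-S_{k-1})\ge\frac{S_I^{3/2}}{12\Lambda^2R}.$$
The maximum of $\frac52Rs-s^3/(12\Lambda^2R)$ over $s\ge0$ is below $6\Lambda R^2$. In either case, the right side of (A.4) is at most $6\Lambda R^2+5R(\sum_k\epsilon_k^2)^{1/2}$.

As $\pi_k\le1/\kappa$, we have $\sum_k\pi_k^2\le1/\kappa$. Thus
$$\mathcal C(g)\le\Delta(\kappa)+5\sqrt2R\Big(\sum_j\pi[j]^2\|\eta[j]\|^2\Big)^{1/2}.$$
Finally,
$$|\mathcal C(g-\eta)-\mathcal C(g)|\le\Big|\sum_k\pi_k\langle\eta_k,z_k-x(1)\rangle\Big|+R\Big\|\sum_k\pi_k\eta_k\Big\|.\tag{A.5}$$
Add the last two bounds and apply Cauchy–Schwarz, using $1+1+50\le64$. ∎

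### A.2 Bounding the noise and the audit errors

The *error* of an audit is $e=\mathcal N(\tilde\eta-\eta)$. Inequality (A.5) holds for arbitrary arrays, so
$$|\tilde V-V|\le e,\qquad|\mathcal N(\tilde\eta)-\mathcal N(\eta)|\le e.\tag{A.6}$$
Fix an epoch and count its two final audits as part of stage $0$. Define
$$Z=\sum_{\text{runs}}\Big(\frac\nu m\Big)^\gamma\mathcal N(\eta)+\sum_{\text{audits}}(r+2)^2\Big(\frac nm\Big)^\gamma e.$$
Here $r$ and $m=2^r$ refer to the stage in which the run or audit occurs. Empty runs and audits contribute zero.

**Lemma A.2.** *Every run satisfies $\|\nu^\gamma\mathcal N(\eta)\|_p\le C\sigma R$. Moreover, $\|Z\|_p\le C_p\sigma R$.*

*Proof.* The seminorm $\mathcal N$ is the Euclidean norm of a linear image of its argument. On an array whose only nonzero entry is a vector $y$ in position $j$, it is at most $8\sqrt3R\pi[j]\|y\|\le14R\pi[j]\|y\|$.

*Runs.* Condition on all delays and on the history before the run. This fixes $I$, the weights and the batch sizes. Since $z_k$ is chosen before the batch at $x_k$ is collected, the images of the individual gradient errors are martingale differences. By (A.2) and Jensen's inequality with weights $\pi[j]/2$,
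$$\mathbb E\,\mathcal N(\eta)^p\le2(14R\sigma)^p\sum_j\pi[j]\Big(\frac{\pi[j]}{b[j]}\Big)^{p-1}\le4(14R\sigma)^p\nu^{1-p}.$$
This proves the first claim.

Put $\omega^p=\sum_j\frac{\pi[j]}2\|\eta[j]\|^p$. Every batch has at least $m$ gradients, so (A.2) also gives $\mathbb E\omega^p\le2\sigma^pm^{1-p}$. Let $\Omega$ be the largest $\omega$ among the runs of the epoch. There are two runs per stage, and hence
$$\mathbb E\Omega^p\le4\sigma^p\sum_{r\ge0}2^{-r(p-1)}\le C_p\sigma^p.$$

*Audits.* Condition on all delays and on the history before the audit. Usable gradients have distinct sources. Therefore $\tilde\eta$ is the average of $n$ i.i.d. arrays $Y_i$, where $Y_i$ has the single entry $2(g[j_i]-G_i)/\pi[j_i]$ in position $j_i$. These satisfy
$$\mathbb EY_i=\eta,\qquad\|\mathcal N(Y_i)\|_p\le28R(\sigma+\omega).$$
Centering and (A.2) give $\mathbb E(n^\gamma e)^p\le2(56R(\sigma+\omega))^p$.

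However the audited run was selected, $\omega\le\Omega$. Removing the conditioning gives $\|n^\gamma e\|_p\le C_p\sigma R$. Each stage has at most five audits, so
$$\|Z\|_p\le C_p\sigma R\sum_{r\ge0}(r+2)^22^{-r\gamma},$$
and the series converges. ∎

**Lemma A.3.** *A run labelled curvature by an audit with error $e$ satisfies $V\le2\Delta(\kappa)+3e$. A run given credit $S$ satisfies $V\le36ZS^{-\gamma}$.*

*Proof.* Recall that $2\le\lambda_r<3$. For a curvature label, (A.6) gives
$$\mathcal N(\eta)\le\tilde V/2+e\le V/2+3e/2.$$
Substituting in Lemma A.1 proves the first claim.

For a noise label, (A.6) gives
$$V\le\lambda_r\mathcal N(\eta)+4e.\tag{A.7}$$
If the run is new, then $S\le\nu/m$ and $S\le n/m$, so $V\le4ZS^{-\gamma}$.

Otherwise the run was labelled curvature in stage $r+1$, by an audit with error $e'$. By (A.6), that label implies $\lambda_{r+1}\mathcal N(\eta)\le V+4e'$. Together with (A.7),
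$$\frac V{(r+1)(r+2)}=(\lambda_{r+1}-\lambda_r)V\le12(e+e').$$
The credit satisfies $n/2^r\ge S$ and $n'/2^{r+1}\ge S/4$. Since $4^\gamma\le2$, we obtain $e+e'\le3ZS^{-\gamma}/(r+2)^2$. The second claim follows. ∎

### A.3 What a slot delivers

Set $c_0=1/1600$.

**Lemma A.4.** *Let $U\ge400mw$. Conditionally on the history before the slot, each of the following fails with probability at most $C(qU)^{-4}$.*

*(a) An audit receives $n\ge c_0qU$ usable gradients.*

*(b) If $1\le K\le4c_0U/(mw)$, then* Wide$(K)$ *produces a run with $\kappa\ge K$ and $\nu\ge c_0qU$.*

*(c) If $0<S\le4c_0qU$, then* Deep$(S)$ *produces a run with $\nu\ge S$ and $\kappa\ge c_0U/(mw)$.*

*Proof.* For $u\ge2d$, Markov's inequality gives
$$\mathbb P\big(n(s,u)<qu/4\big)\le e^{-qu/4},\tag{A.8}$$
conditionally on the history. This proves (a). For (b) and (c), imagine that the run continues beyond its slot.

*(b)* Put $J=\lceil2K\rceil$ and $u=\lfloor U/(8J)\rfloor$. Then $J\le U/(100mw)$ and $u\ge U/(16J)\ge2d$. Batch $j$ lasts at most $u+W_j$ steps, where $W_j$ is its waiting time for $m$ gradients. Iterating (A.3),
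$$\mathbb E\exp\Big(\tfrac q2\sum_jW_j\Big)\le e^{J(qd+m+2)}\le e^{3Jmqw}\le e^{0.03qU}.$$
So $\sum_jW_j\le U/2$, except with probability $e^{-qU/5}$. In that case all $J$ iterations finish, $\kappa\ge J/2\ge K$, and $\pi_k\le2/J$.

Put $b_*=qu/4$, so that $Jb_*\ge qU/64$. Let $Y$ count the batches that receive fewer than $b_*$ gradients in their first $u$ steps. By (A.8), $\mathbb Ee^{b_*Y}\le4^J$ and $\mathbb P(Y\ge1)\le2Je^{-b_*}$. Hence
$$\mathbb P(Y\ge3J/b_*)\le\min\{e^{-J},\,2Je^{-b_*}\}\le C(qU)^{-4}.$$
For the last step, use the first bound if $J\ge\sqrt{qU}$ and the second otherwise. Outside this event,
$$\frac1\nu\le\frac4{J^2}\Big(\frac{2J}{b_*}+Y\Big)\le\frac{20}{Jb_*}\le\frac{1280}{qU}.$$

*(c)* Here $\rho\le q/50$. Put $\mu=\sqrt{Uw}$ and $Q=\lceil qU\rceil$, and note that $w\le\mu\le U/20$. By (A.3), a batch of size $b$ satisfies
$$\mathbb E\exp\big(\tfrac q2(W-d-3b/q)\big)\le2e^{-b}\le1.$$
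Markov's inequality and a union bound give
$$t_l-t_i\le\mu+\sum_{k=i+1}^l(2d+6b_k/q)\qquad(0\le i<l\le Q),\tag{A.9}$$
except with probability $Q^2e^{-q\mu/2}$. Since $q\mu\ge\sqrt{qU}$, this probability is at most $C(qU)^{-4}$.

Assume (A.9). Then
$$\ell_l-\ell_i\le\mu+\sum_{k=i+1}^l\Big(2d-\frac{b_k}{2\rho}\Big).$$
If $\ell_{k-1}\ge2\mu$, then $b_k\ge4\rho w$, so the $k$-th summand is nonpositive. Take $i$ to be the last index before $l$ with $\ell_i<2\mu$, which exists because $\ell_0=0$. This shows that $\ell_l\le3\mu+2d\le5\mu$ for all $l\le Q$.

If $l\ge Q$ and $t_l\le U$, then $n_l\ge qU$ and $\ell_l\le0$. Thus every batch begun in the slot has size at most $\bar b=m+25\rho w$.

We claim that
$$n_I\ge\max\{\rho U/2,\ U/(12w)\}.\tag{A.10}$$
If $I\ge Q$, this follows from $n_I\ge qU$. Otherwise $t_{I+1}>U$, and (A.9) gives
$$t_{I+1}-t_I\le\mu+2d+6\bar b/q\le\mu+9mw\le U/4.$$
So $t_I\ge3U/4$, and $n_I=\rho(t_I-\ell_I)\ge\rho U/2$. Also, (A.9) and $I\le n_I$ give $t_I\le\mu+6wn_I$. This proves (A.10).

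By (A.10), $\bar b\le62mwn_I/U$. Since $a_k\le2b_kn_k$, we conclude that
$$\kappa\ge\frac{n_I}{2\bar b}\ge\frac U{124mw}.$$
The same inequality gives $\pi_k/b_k\le2/n_I$, so $\nu\ge n_I/4\ge\rho U/8=S$. ∎

### A.4 Progress of the search

Define the targets
$$K_r=c_04^{-r}H/w,\qquad N_r=c_04^{-r}qH.$$
In stage $r$, these equal $c_0U/(mw)$ and $c_0qU/m$. Suppose $K_0>1$, and let $r_0$ be the largest $r$ with $K_r>1$. Then $r_0+1\le\log_2H$.

For $r\le r_0+1$ we have $K_r>1/4$. This implies $U\ge400mw$ and $qU\ge\sqrt{qH}$. Let $\mathcal E$ be the event that, in these stages and in the final audits, every applicable conclusion of Lemma A.4 holds. The failure bounds form a geometric series, so
$$\mathbb P(\mathcal E^c)\le C(qH)^{-2}.\tag{A.11}$$

**Lemma A.5.** *On $\mathcal E$, after each stage $r\le r_0+1$, either $K\ge K_r$ or $N\ge N_r$.*

*Proof.* For $r=r_0+1$, we have $K\ge1\ge K_r$. Let $r\le r_0$, assume the claim for $r+1$, and let $K,N$ be the values at the start of stage $r$.

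*Case 1: $N\ge N_r$.* The claim holds because $N$ never decreases.

*Case 2: $K\ge K_r$.* Since $K_r>1$, the curvature witness exists. If it keeps its label, $K$ does not decrease. Otherwise its audits satisfy $n\ge c_0qU$ and $n'\ge c_0qU/2$, so it receives credit at least $N_r$.

*Case 3: $K<K_r$ and $N<N_r$.* Lemma A.4 applies to both new runs:

- the Wide run has $\kappa\ge4K$ and $\nu\ge mN_r$;
- the Deep run has $\kappa\ge K_r$ and $\nu\ge4mN$;
- both audits have $n\ge mN_r$.

If Wide is labelled noise, or Deep is labelled curvature, the claim follows at once. Otherwise the new values are at least $4K$ and $\min\{4N,N_r\}$, respectively. By induction, $4K\ge K_r$ or $4N\ge N_r$, which completes the proof. ∎

**Proof of Theorem 3.1.** We begin with a bound that always holds. Since $\kappa\ge1$ and $\nu\ge m/2$, Lemma A.1 bounds the error of any run by $\Delta(1)+2Z$. For the default point, let $x^*$ be a minimizer. Convexity and the definition of $x^+$ give
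$$f(x^+)-f^*\le\langle\nabla f(x^+)-\hat g_1,x^+-x^*\rangle\le LR^2+MR+R\|\hat g_1-\nabla f(x(1))\|.$$
Thus every report has error at most $\Delta(1)+Z'$, where $\|Z'\|_p\le C_p\sigma R$. This proves the last assertion of the theorem.

Now let $T\ge10^5w$. The last completed epoch has $H>T/48$, so $N_0\ge K_0>1$. On $\mathcal E$, every audit of stage $0$ has error at most $ZN_0^{-\gamma}$. By Lemmas A.5 and A.3, some witness satisfies
$$V\le2\Delta(K_0)+36ZN_0^{-\gamma}.$$
By (A.6), the final selection adds at most $2ZN_0^{-\gamma}$. Using Hölder's inequality on $\mathcal E^c$,
$$\mathbb E[f(\hat x_T)-f^*]\le2\Delta(K_0)+38N_0^{-\gamma}\|Z\|_p+\Delta(1)\,\mathbb P(\mathcal E^c)+\|Z'\|_p\,\mathbb P(\mathcal E^c)^\gamma.$$
Apply Lemma A.2 and (A.11), noting that $(qH)^{-1}\le w/H\le1$. ∎

### A.5 Particular delay models

**Lemma A.6.** *I.i.d. delays satisfy Assumption 2.4 with $(d,P(d)/3)$, for every integer $d$ with $P(d)>0$.*

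*Proof.* We may assume $u>d$. Call $v\in\{s,\dots,s+u-d-1\}$ *missed* if $\tau_{v+l}\ne l$ for all $0\le l\le d$. Each $v$ that is not missed contributes to $n(s,u)$. For any set $S$ of these indices, independence gives
$$\mathbb P(\text{all of }S\text{ is missed})=\prod_t\Big(1-\sum_{v\in S:\,0\le t-v\le d}\mathbb P(\tau_t=t-v)\Big)\le e^{-|S|P(d)}.$$
Expand the product in
$$e^{-n(s,u)}\le\prod_v\big(e^{-1}+(1-e^{-1})\mathbf 1[v\text{ missed}]\big)$$
and take expectations. The result is at most
$$\big(1-(1-e^{-1})(1-e^{-P(d)})\big)^{u-d}\le e^{-(1-e^{-1})^2P(d)(u-d)}.$$
Finally, $(1-e^{-1})^2>1/3$, and $n(s,u)$ is independent of the delays before $s$. ∎

**Proof of Corollary 3.4.** For (A), Lemma A.6 gives $q=(d+1)/(6\bar\tau+3)\ge d/(6\bar\tau)$, and hence $w\le7d$. Apply Theorem 3.1.

For (B), take $d=\lfloor2\bar\tau\rfloor$. Given the past, $\tau_t\le d$ with probability at least $1/2$. When repeated sources are counted, every such arrival at a step $t\ge s+d$ is usable from $s$. For $u\ge d$, conditionally on the delays before $s$,
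$$\mathbb Ee^{-n(s,u)}\le\big((1+e^{-1})/2\big)^{u-d}\le e^{-(u-d)/3}.$$
Distinct sources were needed only for audits. Hence Lemma A.1, the first claim of Lemma A.2 and Lemma A.4(c) all apply, with $q=1/3$ and $S=4c_0qU=U/1200$.

The last finished slot has $U>T/4$. Except with probability $CU^{-4}$, its run has $\kappa\ge c_0U/w$ and $\nu\ge U/1200$. The exceptional event is handled as in the proof of Theorem 3.1, which gives (B).

For the cumulative bound, use the error bound $C(LR^2+\sigma R)$ during the first $C(1+\bar\tau)$ steps. Afterwards, sum the bound in (B), or the bound in (A) with $d=2\bar\tau$. ∎

## Appendix B. Lower bounds

Let $\mathcal X$ be the centered ball of radius $\varrho=R/2$ in $(\mathbb R^D)^J$. Choose $v_1,\dots,v_J$ independently, with $v_i$ uniform on the unit sphere of block $i$. Put $\delta=\varrho/(16J^{3/2})$ and
$$\phi_j(x)=\max_{i\le j}(\langle v_i,x\rangle-6i\delta),\qquad\psi_j(x)=\min_y\Big[\phi_j(y)+\frac{\|y-x\|^2}{2\delta}\Big].$$
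The Moreau envelope $\psi=\psi_J$ is convex and $1$-Lipschitz, its gradient is $\delta^{-1}$-Lipschitz, and $\phi_J-\delta/2\le\psi\le\phi_J$. Evaluating at $-\varrho J^{-1/2}\sum_iv_i$ shows that $\min_{\mathcal X}\psi\le-\varrho/\sqrt J$. Since $\psi(x)\ge\langle v_i,x\rangle-7J\delta$,
$$\psi(x)-\min_{\mathcal X}\psi\ge\langle v_i,x\rangle+\frac{9\varrho}{16\sqrt J}\qquad\text{for every }i.\tag{B.1}$$

Call $x$ *$j$-blind* if $|\langle v_i,x\rangle|\le\delta$ for all $i>j$. Suppose the oracle returns $\zeta_t\nabla\psi(x(t-\tau_t))$, with scalars $\zeta_t$ independent of the $v_i$. Define *levels* by $j(t)=0$ for $t\le1$ and
$$j(t+1)=\max\big\{1,\ j(t),\ \mathbf 1[\zeta_t\ne0]\,(1+j(t-\tau_t))\big\}.$$
Write $x(T+1)$ for the final report.

**Lemma B.1.** *If $D\ge8(T+1)\varrho^2/\delta^2$, then with probability at least $7/8$, the point $x(t)$ is $j(t)$-blind for every $t\le T+1$.*

*Proof.* Let $x$ be $j$-blind, with $j<J$. Within distance $2\delta$ of $x$, the affine piece $j+1$ is at least $-3\delta-6(j+1)\delta$, and every later piece is at most this value. So $\phi_J=\phi_{j+1}$ there. The minimizers defining both envelopes lie within $\delta$ of $x$, so they coincide. Hence $\nabla\psi(x)=\nabla\psi_{j+1}(x)$.

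Condition on the delays, the $\zeta_t$ and the server's random choices. Consider the modified process in which a gradient with source $s$ is computed from $\psi_{\min\{J,j(s)+1\}}$. By induction, its point $x(t)$ depends only on the $v_i$ with $i\le j(t)$. By Chebyshev's inequality summed over the remaining blocks, this point fails to be $j(t)$-blind with probability at most $\varrho^2/(D\delta^2)$. If no failure occurs, the modified and true processes agree. ∎

**Proof of Theorem 3.3.** Take
$$J=\left\lfloor\max\Big\{\sqrt{\frac{LR^2}{512\varepsilon}},\ \frac{M^2R^2}{1024\varepsilon^2}\Big\}\right\rfloor,\qquad\Gamma=\frac{8\varepsilon\sqrt J}\varrho,\qquad B=1+\frac{\sigma^2}{\Gamma^2}.$$
If $K_\varepsilon\ge C$, then $J\ge2$ and $J\ge cK_\varepsilon$. Let $f=\Gamma\psi$ and $F(x;\xi)=B\xi f(x)$, with $\xi$ Bernoulli of mean $1/B$.

The choice of $J$ ensures that $\Gamma/\delta\le L$ or $2\Gamma\le M$, so Assumption 2.1 holds. The variance is at most $(B-1)\Gamma^2=\sigma^2$. By (B.1), a $(J-1)$-blind point has error at least $4\varepsilon$.

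Let $u$ be the least positive integer with $uP(u-1)>B/2$. Since $JB\ge\sigma^2R^2/(256\varepsilon^2)$, the choice $d=u-1$ shows that
$$\mathcal T(\varepsilon)\le3uK_\varepsilon+512uJ\le CuJ.$$

Let $s_j$ be the first step at level $j$, so that $s_1=2$. The event $s_{j+1}-s_j<u$ requires some $t\in[s_j,s_j+u-2]$ with $\xi_t=1$ and $\tau_t\le u-2$. Given the past, its probability is at most $(u-1)P(u-2)/B\le1/2$.

The number of gaps of length at least $u$ therefore dominates a Binomial$(J-1,1/2)$ variable. With probability at least $1/2$, we have $s_J\ge2+(J-1)u/2$.

For small enough $c$, the condition $T\le c\,\mathcal T(\varepsilon)$ implies $T\le(J-1)u/2$. By Lemma B.1, the report is then $(J-1)$-blind with probability at least $3/8$. The expected error, averaged over the $v_i$, is at least $3\varepsilon/2$. Some fixed choice of the $v_i$ attains this. ∎

**Proof of Proposition 3.6.** Set $\tau_t=\min\{t-1,k^5\}$ for $t\le T-k^2$, and $\tau_t=0$ afterwards. Use the construction above with $J=2k$ and $D$ as in Lemma B.1. Put $v=k^{-1/2}\sum_{i>k}v_i$.

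First consider $f_0=L\delta\psi/2$ with exact gradients. For $t\le T-k^2$, induction gives $j(t)\le\lceil(t-1)/k^5\rceil\le k$. By Lemma B.1, with probability at least $7/8$, all these published points satisfy $|\langle v,x(t)\rangle|\le\sqrt k\,\delta\le\varrho/8$.

If $\langle v,x\rangle>-\varrho/4$, then $\langle v_i,x\rangle>-\varrho/(4\sqrt k)$ for some $i$. By (B.1), such a point has error at least $L\varrho^2/(640k^2)$. Taking $\theta=k^2/T$ and $\sigma=0$ in (1.2) bounds the expected error by $4C_TL\varrho^2/k^4$. We may assume $C_T\le k^2/10240$, since otherwise we are done. Markov's inequality then gives $\langle v,\hat x_T\rangle\le-\varrho/4$ with probability at least $3/4$.

Now consider
$$\chi(x)=\tfrac L4\big(-\langle v,x\rangle-\varrho/8\big)_+^2,\qquad F(x;\xi)=f_0(x)+8k^2\xi\chi(x),$$
with $\xi$ Bernoulli of mean $1/(8k^2)$. The mean $f_1=f_0+\chi$ is convex with $L$-Lipschitz gradient. Assumption 2.2 holds with $p=2$ and $\sigma=kLR$.

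Couple the two executions. They agree if the early points satisfy $|\langle v,x(t)\rangle|\le\varrho/8$ and the last $k^2$ samples are zero. The latter event has probability at least $7/8$. So with probability at least $1/2$, the report on the second instance also satisfies $\langle v,\hat x_T\rangle\le-\varrho/4$. In that case, since $k\ge4$,
$$f_1(\hat x_T)-f_1(0)\ge\frac{L\varrho^2}{256}-\frac{L\delta\varrho}2\ge\frac{L\varrho^2}{512}.$$
The expected error is therefore at least $LR^2/4096$ for some choice of the $v_i$.

On the other hand, taking $\theta=1$ shows that (1.2) is at most $5LR^2/k^2$. Hence $C_T\ge k^2/20480=T^{1/3}/20480$. ∎
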